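# Near-Optimal CVaR of Regret by Convex Training: The Worst-Case Prediction Dimension Is Superpolynomial but Subexponential

Claude

*Autonomous unpublished manuscript*

## Abstract

In predict-then-optimize, the output of a trained model is converted into a solution of a combinatorial problem with $d$ uncertain costs. A risk-averse user wants this solution to have a small Conditional Value-at-Risk (CVaR) of regret at level $\alpha$. Least squares comes within a factor $1/(1-\alpha)$ of the optimum. We ask how many numbers a model trained with a convex loss must output to guarantee a better factor for every cost distribution. We work at the population optimum, with finite feasible sets and cost supports, and allow unlimited computation at inference time. For fixed $\alpha$, a fixed factor strictly between $1$ and $1/(1-\alpha)$, and large $d$, we prove that the worst-case answer lies between $\exp((\log d)^{1+\gamma})$ and $\exp(O(\sqrt d\log d))$, where $\gamma>0$ is an absolute constant. The lower bound holds for knapsack instances with large weights and uses no complexity assumption. The upper bound holds for every finite instance, whereas exact optimality can require $2^d-d-3$ outputs. The lower bound rests on a factorization of parity into two Boolean functions with sandwiching polynomials of polynomially smaller degree.

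## 1 Introduction

Routes, schedules and selections are often fixed before their costs are known. *Predict-then-optimize* (PtO) methods estimate the costs from contextual features and pass the estimate to a solver. *Decision-focused learning* (DFL) judges the estimate by its *regret*, the amount by which the chosen solution is worse than the best one in hindsight.

For a risk-neutral user, $d$ predicted numbers are enough. The conditional mean of the cost vector determines an optimal decision, and least squares learns that mean. For a risk-averse user it is much less clear what should be predicted. Mandi et al. (2026) study the CVaR of regret, its average over the worst $1-\alpha$ fraction of outcomes. They ask whether point predictions can serve this objective, and they propose RESTRO, a reweighting of convex losses such as SPO+. Their guarantee bounds the tail regret by the value of the surrogate. It does not compare the learned decision with the best one.

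The natural alternative is to predict more: a covariance matrix, higher moments, or the parameters of a distribution. One expects a moderately richer prediction, followed by a harder optimization at inference time, to recover a nearly optimal decision. This leads to the question: *how many numbers must a model trained with a convex loss predict in order to control tail regret?*

We show that polynomially many do not suffice in the worst case, even for a fixed improvement over least squares. We also show that subexponentially many give any fixed accuracy. Let $D^\star$ be the smallest prediction dimension that guarantees approximation ratio $\rho$ on every finite instance with $d$ costs, in the sense of Section 3.1. Table 1 summarizes the results.

**Table 1.** Worst-case prediction dimension for fixed $\alpha$ and $\rho$ and large $d$.

| Ratio | Prediction dimension |
|---|---|
| $\rho\ge 1/(1-\alpha)$ | $D^\star\le d$ (least squares) |
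| $1<\rho<1/(1-\alpha)$ | $\exp((\log d)^{1+\gamma})\le D^\star\le\exp(O(\sqrt d\log d))$ |
| $\rho=1$ | $D^\star\ge 2^d-d-3$ |

We make three contributions.

- We construct knapsack instances on which every convex surrogate of dimension at most $\exp((\log d)^{1+\gamma})$ has ratio at least $(1-o(1))/(1-\alpha)$, whatever is done at inference time (Theorem 1). The bound extends to deterministic training procedures, convex or not, that see the distribution only through that many exact expectations.
- For every finite instance and fixed $\alpha$ and $\varepsilon$, we construct a convex surrogate of dimension $\exp(O(\sqrt d\log d))$ with ratio $1+\varepsilon$ (Theorem 2). The dimension does not depend on the number of solutions or scenarios, or on the size of the costs. The decoder is not claimed to be efficient.
- As the main tool, we write the parity of $N$ bits, for infinitely many $N$, as a product of two Boolean functions that have sandwiching polynomials of degree $N^{1-\Omega(1)}$ and vanishing error (Proposition 2).

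Section 2 discusses earlier work. Section 3 contains the model and all proofs, and Section 4 lists what remains open.

## 2 Related Literature

**Risk-sensitive decision-focused learning.** The SPO+ loss is due to Elmachtoub and Grigas (2022). We take from Mandi et al. (2026) both the objective and the distinction between per-instance and joint-distribution tails. Gen-DFL (Wang et al., 2026) instead generates scenarios at inference time. When the scenarios are given explicitly, CVaR is an ordered weighted average. Kasperski and Zieliński (2015) obtain the factor $1/(1-\alpha)$ for costs in that setting, and Baak et al. (2023) study approximation and hardness for regrets. Those works concern running time, which we leave unrestricted.

**Prediction dimension.** Ramaswamy and Agarwal (2016) developed the convex calibration dimension. They and Finocchiaro et al. (2021) derive lower bounds from the fact that a minimizer of a $D$-dimensional convex loss is certified by $D$ linear equations in the distribution. Our Lemma 1 and Proposition 1 follow their method, which concerns exact optimality. Exact lower bounds need not survive approximation. For the Jaccard loss, Zhang (2026) shows that exact calibration needs exponential dimension, while any fixed additive tolerance needs only polynomial dimension. Theorem 1 shows that tail regret has no such collapse for any fixed ratio below that of least squares. Feldman et al. (2017) use statistical queries to limit convex relaxations under quantitative boundedness conditions. We need no such conditions.

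**Polynomial approximation.** Sandwiching polynomials characterize the functions fooled by bounded independence (Bazzi, 2009). They compose over disjoint blocks of variables (Gopalan et al., 2012), and Lemma 3 is a version of this fact. Our base construction uses the Hamming weight modulo four; see Boppana et al. (2019) for bounded independence and moduli. Heilman and Ivanisvili (2026) iterate a constant-factor gain, by a different construction, to disprove heat smoothing below $L^2$.

Daniely (2016) obtains hardness for halfspaces from polynomials that agree with parity on most inputs. That is not enough here, because CVaR also sees the size of a polynomial on the remaining inputs. We pass from polynomials to instances with the pattern matrices of Sherstov (2011). The upper bound combines the determinant normalization of Lewis (1978) with Jackson's theorem.

## 3 Methodology

Section 3.1 defines the model and treats exact optimality. Section 3.2 explains the idea of the lower bound, and Sections 3.3–3.5 prove it. Section 3.6 proves the upper bound.

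### 3.1 Preliminaries: Convex Surrogates for Tail Regret

An *instance* consists of a finite feasible set $\mathcal W\subset\mathbb R^d$ and a finite set $\mathcal C\subset\mathbb R^d$ of possible cost vectors. The regret of a decision $w$ is
$$r_w(c)=c^\top w-v^\star(c),\qquad v^\star(c)=\min_{w'\in\mathcal W}c^\top w'.$$

**Conditional Value-at-Risk.** Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. For $Z\ge0$ under a distribution $p$,
$$\operatorname{CVaR}^p_\alpha(Z)=\min_{\eta\ge0}\Bigl\{\eta+\frac1\tau\,\mathbb E_p(Z-\eta)_+\Bigr\},\tag{1}$$
and an $\alpha$-quantile of $Z$ attains the minimum (Rockafellar and Uryasev, 2002). It follows that
$$\mathbb E_pZ\le\operatorname{CVaR}^p_\alpha(Z)\le\mathbb E_pZ/\tau.\tag{2}$$
Since $(Z-\eta)_+\ge(Z-\eta)\mathbf 1_B$, it also follows that
$$\operatorname{CVaR}^p_\alpha(Z)\ge\mathbb E_p[Z\mathbf 1_B]/\tau\qquad\text{whenever }p(B)\le\tau.\tag{3}$$
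We write $\mathrm{OPT}(p)=\min_w\operatorname{CVaR}^p_\alpha(r_w)$.

**Convex surrogates.** A *convex surrogate of dimension $D$* has three parts:

- a nonempty convex set $\mathcal U\subseteq\mathbb R^D$ of predictions;
- a loss $L:\mathcal U\times\mathcal C\to\mathbb R$ that is convex in its first argument and bounded below;
- an arbitrary decoder $\psi:\mathcal U\to\mathcal W$.

All three may depend on $\mathcal W$, $\mathcal C$ and $\alpha$. Put $L_p(u)=\mathbb E_pL(u,c)$. The surrogate *has ratio $\rho$* if, for every distribution $p$ on $\mathcal C$ and every sequence with $L_p(u_t)\to\inf L_p$,
$$\limsup_t\ \operatorname{CVaR}^p_\alpha(r_{\psi(u_t)})\le\rho\cdot\mathrm{OPT}(p).$$
Here $p$ is the cost distribution at one context. With a constant context the per-instance and joint-distribution tails coincide, so our lower bounds apply to both. Remark 3 extends the upper bound to varying contexts.

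Least squares followed by the nominal solver minimizes the mean regret, so it has ratio $1/\tau$ by (2). The population RESTRO objective, with exact threshold, unnormalized weights and sharpness $\beta$, is a convex surrogate of dimension $d+1$. Indeed, maximizing out its weights leaves
$$L((\hat c,\eta),c)=\eta+\frac1{\beta\tau}\log\bigl(1+e^{\beta(\ell_{\mathrm{SPO+}}(\hat c,c)-\eta)}\bigr).$$

The lower bounds use convexity only through the following lemma.

**Lemma 1.** *Let $p$ have full support on $\mathcal C$, and let $L$ be the loss of a convex surrogate of dimension $D$. There is a map $s:\mathcal C\to\mathbb R^D$ such that, whenever $\mathbb E_qs=\mathbb E_ps$, every minimizing sequence for $L_p$ is also minimizing for $L_q$.*

*Proof.* Extend the functions $p(c)L(\cdot,c)$ by $+\infty$ outside $\mathcal U$. They are proper, convex and have a common domain. Hence the conjugate of their sum is the infimal convolution of their conjugates, and that infimum is attained (Rockafellar, 1970, Theorem 16.4). Evaluating at zero gives vectors $s(c)$ and numbers $s_0(c)$ with $\mathbb E_ps=0$, $\mathbb E_ps_0=\inf L_p$ and
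$$\operatorname{gap}(u,c):=L(u,c)-s(c)^\top u-s_0(c)\ge0\quad\text{on }\mathcal U\times\mathcal C.$$
If $\mathbb E_qs=0$, then $\inf L_q\ge\mathbb E_qs_0$. Therefore
$$L_q(u)-\inf L_q\le\mathbb E_q\operatorname{gap}(u,c)\le\max_c\frac{q(c)}{p(c)}\,\bigl(L_p(u)-\inf L_p\bigr).\qquad\square$$

**Proposition 1 (Exact optimality).** *Let $\mathcal W=\{0,1\}^d$, $\mathcal C=\{\pm1\}^d\cup\{\pm\frac1{2d}\}^d$ and $2^{-d}<\alpha$. Every convex surrogate with ratio $1$ has dimension at least $2^d-d-3$.*

*Proof.* Let $p$ choose the signs uniformly, and independently choose the larger scale with probability $\pi\in(0,\tau)$. All regrets $r_w$ then have the same distribution, with $p(r_w>0)>\tau$ and $p(r_w>\frac12)<\tau$. For all but finitely many $\pi$, there is an $\eta\in(0,\frac12]$ with $p(r_w>\eta)<\tau<p(r_w\ge\eta)$. Fix such a $\pi$. This $\eta$ attains (1) for every $w$ and every distribution near $p$.

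Take $s$ from Lemma 1 and a minimizing sequence for $L_p$ on which $\psi$ has a constant value $\hat w$. Let $\nu\in\mathbb R^{\mathcal C}$ be orthogonal to the constants and to the coordinates of $s$. For small $t$, the decision $\hat w$ must be optimal at both $p+t\nu$ and $p-t\nu$. All decisions tie at $p$, so $\nu$ is orthogonal to each difference $(r_w-\eta)_+-(r_{\hat w}-\eta)_+$. Thus the functions $(r_w-\eta)_+$ span at most $D+2$ dimensions.

On $\{\pm1\}^d$ we have $(r_w-\eta)_+=r_w-\eta+\eta\mathbf 1[r_w=0]$. There $r_w$ is affine in $c$, and the indicators $\mathbf 1[r_w=0]$ are those of the $2^d$ single points. Hence $2^d\le(D+2)+(d+1)$. $\square$

### 3.2 Motivation: Equal Means Versus Equal Tails

The proof of Proposition 1 uses small perturbations of $p$, so it cannot give a large ratio. We need distributions that share many expectations and have very different tails.

**Illustrative example.** Suppose that the regret of a decision is
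$$F=\prod_{a=1}^m\Bigl(1+\frac{f_a+g_a}2\Bigr),$$
where $f_a$ and $g_a$ are random signs. If all signs are independent and uniform, then $F$ has mean $1$ and is positive with probability $(3/4)^m$. If instead $g_a=-f_a$ for every $a$, then $F=1$ always. For $m=9$ and $\alpha=0.9$, the CVaR is $10$ in the first case and $1$ in the second.

The mean regret does not separate these cases, but the second moment does. This will happen whenever the regret is bounded by a constant, because its square is quadratic in the decision. We therefore look for a nonnegative low-degree polynomial that is close to $F$ in $L^1$, while each product $f_ag_a$ is a parity of much higher degree. Very rare large values of the polynomial then hide the difference from its higher moments.

### 3.3 Splitting a Parity into Two Factors

In this section, inputs are uniform on a cube $\{\pm1\}^n$. Write $\chi(x)=x_1\cdots x_n$, and let $\|h\|_A$ be the sum of the absolute Fourier coefficients of $h$. This norm is submultiplicative, and $\|h\|_A\le2^n\,\mathbb E|h|$.

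A pair $(P,Q)$ of real polynomials *brackets* $h$ if $|h-P|\le Q$ everywhere, so that $P\pm Q$ sandwich $h$. The bracket has *degree* $\max(\deg P,\deg Q)$, *error* $\mathbb EQ$, and *size* $\|P\|_A+\|Q\|_A$. A *split* is a pair $(f,g)$ of $\pm1$-valued functions such that $fg=\chi$ and $(f,g)$ is uniform on $\{\pm1\}^2$.

One factor of any split has exact degree at least $n/2$. The first step shows that brackets do better by a constant factor.

**Lemma 2.** *There is a constant $\kappa\in(0,0.31)$ such that, for all large $K$, some split on $K$ bits has both factors bracketed with degree at most $0.31K$ and error at most $e^{-\kappa K}$.*

*Proof.* Put $n=K-2$, $k=\lceil0.15n\rceil$, $S=x_1+\dots+x_n$ and
$$\Phi_t=e^{itS}=\prod_{j=1}^n(\cos t+ix_j\sin t),\qquad0\le t\le\pi/8.$$
Superscripts denote projections onto Fourier levels.

*Step 1: truncation.* The squared norm of level $l$ of $\Phi_t$ is $\Pr[\mathrm{Bin}(n,\sin^2t)=l]$. Since $\sin^2(\pi/8)<0.147$, Hoeffding's inequality gives $\|\Phi_t^{\ge k}\|_2^2\le e^{-\kappa_0n}$ for an absolute $\kappa_0>0$.

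Let $T_t=\Phi_t^{\le k}$. We have $\partial_t\Phi_t=iS\Phi_t$, and multiplication by $S$ changes the level by exactly one. Hence
$$Z_t:=\partial_tT_t-iST_t=i\,(S\Phi_t^{=k+1})^{=k}-i\,(S\Phi_t^{=k})^{=k+1}.$$
Thus $\deg Z_t\le k+1$ and $\|Z_t\|_2^2\le n^2e^{-\kappa_0n}=:\delta^2$.

*Step 2: a pointwise bound.* We have $T_0=1$ and $\partial_t(e^{-itS}T_t)=e^{-itS}Z_t$. Write $T=T_{\pi/8}$ and $\Phi=\Phi_{\pi/8}$. Integration and Cauchy–Schwarz give
$$|T-\Phi|^2\le V:=\int_0^{\pi/8}|Z_t|^2\,dt.$$
The real polynomial $V$ has degree at most $2k+2$ and mean at most $\delta^2$. Since $|\Phi|=1$,
$$|T^2-\Phi^2|\le2\sqrt V+V\le Q_0:=\delta+(1+1/\delta)V,\qquad\mathbb EQ_0\le2\delta+\delta^2.$$

*Step 3: the split.* Let $l$ be the number of negative bits among $x_1,\dots,x_n$, so that $(-i)^l=e^{-i\pi n/4}\Phi^2$. Define $f_\pm=\operatorname{Re}((1\pm i)(-i)^l)$. For $l\equiv0,1,2,3\pmod4$, the pair $(f_+,f_-)$ equals $(1,1),(1,-1),(-1,-1),(-1,1)$. Hence $f_+f_-=(-1)^l$, and $f=x_{K-1}f_+$ and $g=x_Kf_-$ form a split.

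Replace $\Phi^2$ by $T^2$ in these formulas to obtain $P$, and take $Q=\sqrt2\,Q_0$. The degree is at most $2k+2\le0.31K$, and the error is exponentially small in $K$. $\square$

The next lemma makes the error of a long product very small, at the price of treating a few blocks exactly.

**Lemma 3.** *Let $h_1,\dots,h_l$ be $\pm1$-valued functions of disjoint blocks of $K$ bits, each bracketed with degree at most $0.31K$ and error at most $\delta\le1$. For every $t>0$, their product has a bracket of degree at most $0.31Kl+tK$, error at most $4^l\delta^t$, and size at most $2^{(K+2)l}$.*

*Proof.* Let $(P_i,Q_i)$ bracket $h_i$, and note that $|P_i|\le1+Q_i$. Expanding $\prod_i(P_i+(h_i-P_i))$ shows that
$$P=\sum_{|I|<t}\ \prod_{i\in I}(h_i-P_i)\prod_{i\notin I}P_i,\qquad Q=\sum_{|I|\ge t}\ \prod_{i\in I}Q_i\prod_{i\notin I}(1+Q_i)$$
form a bracket of the stated degree. By independence, each term of $Q$ has mean at most $2^l\delta^t$. The two sums have $2^l$ terms in total, and every factor has $A$-norm at most $2^{K+1}$. $\square$

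We now amplify the constant-factor gain by placing copies of the split on the edges of an expander.

**Proposition 2 (Splitting parity).** *There are absolute constants $\gamma_0\in(0,1)$ and $N_0\in\mathbb N$, $N_0\ge2$, with the following property. For every sufficiently large power $N$ of $N_0$, some split on $N$ bits has both factors bracketed with degree at most $N^{1-\gamma_0}$ and error at most $\exp(-N^{\gamma_0})$.*

*Proof.* Fix $\Delta=40000$. For every $M$, there is a $\Delta$-regular bipartite multigraph with $M$ vertices on each side whose nontrivial singular values are at most $2\sqrt{\Delta-1}$ (Marcus et al., 2018). By the expander mixing lemma, the number of edges between a left set $A$ and a right set $B$ satisfies
$$e(A,B)\le\Delta|A||B|/M+0.01\,\Delta\sqrt{|A||B|}.\tag{4}$$

Call a split on $M$ bits *$(M,j,\epsilon)$-good* if both factors have brackets of degree at most $j$, error at most $\epsilon$ and size at most $16^j$. We claim that the following holds for a large absolute constant $K$. If $1\le j\le0.31M$ and $\epsilon\le1$, then an $(M,j,\epsilon)$-good split yields a split that is
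$$(M\Delta K,\ \ 0.95\,j\Delta K,\ \ 3\epsilon+e^{-j})\text{-good}.\tag{5}$$

*Step 1: the construction.* Give each edge $e$ its own block of $K$ bits, and let $(f_e,g_e)$ be the split of Lemma 2 on that block. For left vertices $a$ and right vertices $b$, put
$$X_a=\prod_{e\ni a}f_e,\qquad Y_b=\prod_{e\ni b}g_e.$$
All $f_e$ and $g_e$ are independent uniform signs, and each occurs in exactly one product. So $(X,Y)$ is uniform on $\{\pm1\}^{2M}$.

Given the good split $(\varphi_1,\varphi_2)$, define $\varphi_i'=\varphi_i(X)\varphi_i(Y)$. The pair $(\varphi_1',\varphi_2')$ is uniform, and its product is $\prod_ef_eg_e=\chi$. It is therefore a split.

*Step 2: a bracket in the variables $X$ and $Y$.* Fix $i$, and let $(P,Q)$ be the given bracket of $\varphi_i$. Then $|\varphi_i'-P_0|\le Q_0$, where
$$P_0=P(X)P(Y),\qquad Q_0=Q(X)+Q(Y)+Q(X)Q(Y),\qquad\mathbb EQ_0\le3\epsilon.$$
Write $P_0=\sum_\mu p_\mu\mu$ and $Q_0=\sum_\mu q_\mu\mu$. The monomials have the form $\mu=\prod_{a\in A}X_a\prod_{b\in B}Y_b$ with $|A|,|B|\le j$. The coefficients satisfy $\sum_\mu(|p_\mu|+|q_\mu|)\le3\cdot256^j$.

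*Step 3: a bracket for each monomial.* An edge joining $A$ to $B$ contributes $f_eg_e$ to $\mu$. This is a single monomial of degree $K$ in the input bits. By (4), there are at most $0.32j\Delta$ such edges.

At most $2j\Delta$ other edges contribute one factor $f_e$ or $g_e$. Apply Lemma 3 to these factors with $t=0.01j\Delta$, and multiply the approximating polynomial by the monomials of the joining edges. This gives a bracket $(P_\mu,Q_\mu)$ of $\mu$ with degree at most
$$(0.32+0.62+0.01)\,j\Delta K=0.95\,j\Delta K.$$
Its error is at most $16^{j\Delta}e^{-0.01\kappa Kj\Delta}$, and its size is at most $2^{2(K+2)j\Delta}$.

*Step 4: substitution.* Define
$$P'=\sum_\mu p_\mu P_\mu,\qquad Q'=\sum_\mu q_\mu P_\mu+\sum_\mu(|p_\mu|+|q_\mu|)\,Q_\mu.$$
Using $|\mu-P_\mu|\le Q_\mu$, we obtain
$$|\varphi_i'-P'|\ \le\ Q_0+\sum_\mu|p_\mu|Q_\mu\ \le\ Q'\ \le\ Q_0+2\sum_\mu(|p_\mu|+|q_\mu|)\,Q_\mu.$$
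So $(P',Q')$ is a bracket of the required degree. For a large enough $K$, independent of $j\ge1$, its error is at most
$$3\epsilon+6\cdot256^j\,16^{j\Delta}e^{-0.01\kappa Kj\Delta}\le3\epsilon+e^{-j},$$
and its size is at most $3\cdot256^j\,2^{2(K+2)j\Delta}\le16^{0.95j\Delta K}$. This proves (5).

*Step 5: iteration.* For large $h$, apply Lemma 2 on $M=2^h$ bits. The brackets have size at most $3\cdot2^M\le16^{0.31M}$, so this split is $(M,0.31M,e^{-\kappa M})$-good.

Apply (5) $h$ times. At each step $j$ increases and $j/M$ decreases, and the error stays below $4^he^{-\kappa2^h}\le1$. The result is a split on $N=(2\Delta K)^h$ bits with degree at most $0.95^hN$. Take $N_0=2\Delta K$ and define $\gamma_0$ by $N_0^{\gamma_0}=1.05$. Then $0.95^h\le N^{-\gamma_0}$, and $4^he^{-\kappa2^h}\le\exp(-N^{\gamma_0})$ for large $h$. $\square$

### 3.4 From Polynomials to Knapsack Instances

**The regret polynomial.** Take a large $N$ and the split $(f,g)$ from Proposition 2, with brackets $(P_f,Q_f)$ and $(P_g,Q_g)$. Put
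$$m=\lfloor N^{\gamma_0/2}\rfloor,\qquad n=mN,\qquad J=\lfloor N^{1-\gamma_0/2}\rfloor,\qquad\xi=8^{-m}.$$
For $x=(x^1,\dots,x^m)\in\{\pm1\}^n$, define
$$F(x)=\prod_{a=1}^m\Bigl(1+\frac{f(x^a)+g(x^a)}2\Bigr),\qquad H(x)=\prod_{a=1}^m\bigl(1-\chi(x^a)\bigr).$$
Both functions take values in $[0,2^m]$ and have mean $1$. As in Section 3.2,
$$\Pr[F>0]=(3/4)^m,\qquad F=1\ \text{ wherever }H>0.\tag{6}$$

Let $G$ be obtained from $F$ by replacing $f$ with $P_f+Q_f$ and $g$ with $P_g+Q_g$. Then $G\ge F\ge0$ and $\deg G\le J$. The bracket errors are at most $e^{-m^2}$, so independence of the blocks gives
$$\mathbb E(G-F)\le(1+2e^{-m^2})^m-1\le4me^{-m^2}.$$
Since $\Pr[F=0]\ge1/4$, it follows that $0\le\min G\le16me^{-m^2}$. For large $N$, the polynomial $R=G-\min G$ therefore satisfies
$$\min R=0,\qquad\deg R\le J,\qquad\mathbb E|R-F|\le\xi.\tag{7}$$

**Scenarios and labelings.** A *scenario* is an array $y\in\{\pm1\}^{n\times2}$. A *labeling* $z$ assigns to each $i\in[n]$ a label $z_i=(\pi_i,\sigma_i)\in\{1,2\}\times\{\pm1\}$. Put $x(z,y)_i=\sigma_iy_{i,\pi_i}$, and write $R_z(y)=R(x(z,y))$. Define $F_z$ and $H_z$ in the same way.

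For fixed $z$ and uniform $y$, the point $x(z,y)$ is uniform. For fixed $y$, it ranges over the whole cube as $z$ varies, so $\min_zR_z(y)=0$.

**Items and weights.** Create an item $(S,a)$ for each set $S\subseteq[n]$ with $|S|\le J$ and each labeling $a$ of $S$. There are $d_0\le(4n+1)^J$ items. Let $w^z\in\{0,1\}^{d_0}$ select the items $(S,z|_S)$. The vectors $w^z$ are exactly the binary solutions of
$$\sum_aw_{S,a}=1\quad\text{for all }S,$$
$$\sum_{a:\,a_i=b}w_{S,a}+\sum_{b'\ne b}w_{\{i\},b'}=1\quad\text{for all }|S|\ge2,\ i\in S\text{ and labels }b.$$

Write these equations as $e_l^\top w=1$, $l=1,2,\dots$, where each $e_l$ is a binary vector. We aggregate them in the standard way. The weight vector and the capacity are
$$\omega=\sum_l(d_0+1)^le_l,\qquad\Omega=\sum_l(d_0+1)^l.$$
All weights are positive integers. By uniqueness of expansions in base $d_0+1$, a binary vector satisfies $\omega^\top w=\Omega$ if and only if it is some $w^z$. Let $\mathcal W=\{w\in\{0,1\}^{d_0}:\omega^\top w\le\Omega\}$.

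**Costs.** For an item with $a=(\pi_i,\sigma_i)_{i\in S}$, put
$$\tilde c(y)_{S,a}=\widehat R(S)\prod_{i\in S}\sigma_iy_{i,\pi_i}.$$
Then $\tilde c(y)^\top w^z=R_z(y)$. Define $c(y)=\tilde c(y)-\Lambda\omega$, where $\Lambda=2^m+\max_y\|\tilde c(y)\|_1$, and let $\mathcal C$ be the set of these vectors. The item values $-c(y)$ are positive, so this is an ordinary knapsack problem.

A feasible solution that does not fill the knapsack costs at least $-\Lambda\Omega+2^m$. Hence $v^\star(c(y))=-\Lambda\Omega$, and
$$r_{w^z}(c(y))=R_z(y),\qquad r_w\ge2^m\ \text{ for every other }w\in\mathcal W.\tag{8}$$
Let $p$ denote the uniform distribution on scenarios, and also its image on $\mathcal C$.

### 3.5 A Superpolynomial Lower Bound

We now perturb $p$ so that one labeling becomes safe, while a given list of expectations stays exactly the same.

**Proposition 3 (Expectations do not reveal a safe decision).** *Consider the instance of Section 3.4 with $N$ large and $\tau\ge(3/4)^m$. For every $\hat w\in\mathcal W$ and every map $s:\mathcal C\to\mathbb R^D$ with $D\le2^{N/4}$, there is a distribution $q$ on $\mathcal C$ such that*
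$$\mathbb E_qs=\mathbb E_ps,\qquad\operatorname{CVaR}^q_\alpha(r_{\hat w})\ge\frac{1-\xi}\tau,\qquad\mathrm{OPT}(q)\le1+5\cdot3^{-m}.$$

*Proof.* We construct $q$ on the scenarios and then take its image on $\mathcal C$. Norms and inner products refer to $p$.

*Step 1: the expectations to preserve.* There is an event $B$ with $p(B)=(3/4)^m\le\tau$ and $\mathbb E_p[r_{\hat w}\mathbf 1_B]\ge1-\xi$. If $\hat w=w^{\hat z}$, take $B=\{F_{\hat z}>0\}$ and use (6)–(8). Otherwise any event of that probability works, by (8).

Let $\mathcal V$ be spanned by $1$, $\mathbf 1_B$, $r_{\hat w}\mathbf 1_B$ and the coordinates of $s$. Its dimension $k$ satisfies $k\le D+3\le\xi2^{N/3}$ for large $N$. By (3), the first two conclusions hold for every distribution that agrees with $p$ on $\mathcal V$.

*Step 2: a set on which the basis is bounded.* By Auerbach's lemma, $\mathcal V$ has a basis $v_1,\dots,v_k$ with $\|v_i\|_1=1$ in which every $v\in\mathcal V$ has coordinates of absolute value at most $\|v\|_1$. Let $T=\{\sum_i|v_i|\le k/\xi\}$. Then $p(T^c)\le\xi$ by Markov's inequality, and $\|v_i\mathbf 1_T\|_2^2\le k/\xi$.

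*Step 3: choosing the labeling.* We have
$$H_z-1=\sum_I\pm\prod_{i\in I}\sigma_iy_{i,\pi_i},$$
where $I$ ranges over the nonempty unions of the $m$ blocks. Let $\phi$ be any function of $y$ and let $z$ be uniform. Averaging over $\sigma$ removes the cross terms, so
$$\mathbb E_z\langle H_z-1,\phi\rangle^2=\sum_I\mathbb E_\pi\,\widehat\phi\bigl(\{(i,\pi_i):i\in I\}\bigr)^2\le2^{-N}\|\phi\|_2^2.$$
The inequality holds because each Fourier coefficient arises from at most one $I$, with probability $2^{-|I|}\le2^{-N}$. Consequently, some labeling $z$ satisfies
$$\sum_{i=1}^k\bigl|\langle H_z-1,v_i\mathbf 1_T\rangle\bigr|\le k\sqrt{k/\xi}\;2^{-N/2}\le\xi.$$

*Step 4: exact matching.* By Steps 2 and 3, the functional $v\mapsto\langle(H_z-1)\mathbf 1_T,v\rangle$ has norm at most $\xi$ on $(\mathcal V,\|\cdot\|_1)$. By the Hahn–Banach theorem, it equals $\langle\theta,v\rangle$ for some function $\theta$ with $|\theta|\le\xi$. Define
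$$\frac qp=1+(1-\xi)\bigl((H_z-1)\mathbf 1_T-\theta\bigr).$$
This is at least $1-(1-\xi)(1+\xi)\ge0$. It preserves all expectations in $\mathcal V$, including that of the constant $1$. So $q$ is a probability distribution.

*Step 5: the labeling is safe.* We have $q/p\le H_z+\mathbf 1_{T^c}+2\xi\le2^{m+1}$. In particular, $q(H_z=0)\le3\xi$. By (6) and (7),
$$\mathbb E_q(R_z-1)_+\le\mathbb E_q|R_z-F_z|+2^m\,q(H_z=0)\le5\cdot2^m\xi=5\cdot4^{-m}.$$
Taking $\eta=1$ in (1) gives $\mathrm{OPT}(q)\le1+5\cdot4^{-m}/\tau\le1+5\cdot3^{-m}$. $\square$

**Theorem 1 (Superpolynomial dimension is necessary).** *There is an absolute constant $\gamma>0$ such that, for all sufficiently large $d$, some knapsack instance with $d$ items has the following property. Put $\epsilon_d=\exp(-(\log d)^\gamma)$. For every $\alpha\in(0,1-\epsilon_d]$, a convex surrogate of dimension at most $\exp((\log d)^{1+\gamma})$ can have ratio $\rho$ only if*
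$$\rho\ge\frac{1-\epsilon_d}{1-\alpha}.$$

*Proof.* Let $N$ be the largest power of $N_0$ with $N^{1-\gamma_0/4}\le\log d$. For large $d$,
$$\log d_0\le J\log(4n+1)\le N^{1-\gamma_0/4}\le\log d.$$
Pad the instance of Section 3.4 to $d$ items with items that are too heavy to be selected.

By maximality, $N\ge(\log d)^{1+\gamma_0/4}/N_0$. With $\gamma=\gamma_0/8$ and $d$ large, this gives
$$2^{N/4}\ge\exp((\log d)^{1+\gamma}),\qquad(3/4)^m\le\epsilon_d,\qquad6\cdot3^{-m}\le\epsilon_d.$$

Take a minimizing sequence for $L_p$. Since $\mathcal W$ is finite, we may assume that $\psi$ has a constant value $\hat w$ on it. Take $s$ from Lemma 1 and $q$ from Proposition 3. The same sequence is minimizing for $L_q$, so
$$\rho\ge\frac{1-8^{-m}}{\tau(1+5\cdot3^{-m})}\ge\frac{1-6\cdot3^{-m}}\tau\ge\frac{1-\epsilon_d}\tau.\qquad\square$$

Proposition 3 does not mention convexity, and it limits other forms of training as well.

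**Remark 1 (Moments and gradient descent).** Consider a deterministic procedure that sees the distribution only through at most $\exp((\log d)^{1+\gamma})$ exact expectations, chosen adaptively. Run it on $p$, let $s$ list its queries, and let $\hat w$ be its output. It receives the same answers under the distribution $q$ of Proposition 3, so the bound of Theorem 1 applies to it.

This covers every rule based on the moments of $c$ up to order $\frac12(\log d)^\gamma$. It also covers gradient descent on any differentiable expected loss, convex or not, with exact population gradients and a fixed initialization. The number of parameters times the number of steps must lie within the query budget.

**Remark 2 (Sampled scenarios escape the bound).** Let $\mathcal W\subseteq\{0,1\}^d$, and draw $O(d/\delta^2)$ independent scenarios. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with high probability they estimate the distribution function of every $r_w$ within $\delta$. They then estimate every $\mathbb E\min(r_w,\eta)$ within $\delta\eta$. Together with the exact values of $\mathbb Ec$ and $\mathbb Ev^\star(c)$, this gives every objective in (1) with relative error at most $\delta/\tau$. For fixed $\alpha$, linearly many scenarios and $d+1$ expectations can thus achieve what polynomially many expectations cannot.

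### 3.6 A Convex Surrogate of Subexponential Dimension

The upper bound learns a change of coordinates together with the moments. In the new coordinates, all regrets are at most $O(d)$ times their own scale, outside one common event of small probability. Because regret is nonnegative, the relevant thresholds lie near an endpoint of this range. Polynomials of degree $O(\sqrt d)$ can resolve them there.

**Theorem 2 (Subexponential dimension suffices).** *There is an absolute constant $C$ such that, for all $\alpha,\varepsilon\in(0,1)$, every finite instance in $\mathbb R^d$ has a convex surrogate with ratio $1+\varepsilon$ and dimension at most*
$$(d+2)^{C\sqrt d\,(\varepsilon(1-\alpha))^{-3/2}}.$$

*Proof.* Let $\mathcal H$ be the finite set of all regret values, and let $r_0$ be its smallest positive element. If there is none, the claim is trivial. Put $n=d+1$, $a_w=(w,1)$ and $b_c=(c,-v^\star(c))$, so that $r_w(c)=a_w^\top b_c$. Set
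$$\delta=\varepsilon\tau/30,\qquad\Gamma=2n/\delta,\qquad\lambda=r_0/\max_w\|a_w\|.$$
For a distribution $p$, write $\mu_w=\mathbb E_pr_w$ and
$$\mathcal J_\eta(w)=\eta+\frac{\mu_w-\mathbb E_p\min(r_w,\eta)}\tau.$$
This is the objective in (1). Hence $\mathcal J_\eta(w)\ge\max(\mu_w,\eta)$, and its minimum over $\eta\in\mathcal H$ is the CVaR of $r_w$.

*Step 1: a convex normalization.* For symmetric positive definite $n\times n$ matrices $A$, define the convex loss
$$\ell(A,c)=\|Ab_c\|+\lambda\|A\|_F-\log\det A.$$
Its mean is bounded below. Call $A$ *balanced* if its mean loss is within $0.1$ of the infimum. With $|\det A|$ in place of $\det A$, the loss depends only on $A^\top A$. We may therefore compare a balanced $A$ with any invertible matrix.

Comparison with $A/2$ gives
$$\mathbb E_p\|Ab_c\|+\lambda\|A\|_F\le2n\log2+0.2\le2n.\tag{9}$$
For a unit vector $e$, the matrix $(I+ee^\top)A$ has twice the determinant of $A$. Comparison with it and the triangle inequality give
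$$\mathbb E_p|e^\top Ab_c|+\lambda\|Ae\|\ge\log2-0.1\ge\tfrac12.\tag{10}$$
Put $s_w=\|A^{-1}a_w\|>0$ and take $e=A^{-1}a_w/s_w$ in (10). Since $r_w\ge0$, we obtain
$$s_w\le2(\mu_w+r_0).\tag{11}$$

By (9), and by (10) applied to eigenvectors, every balanced matrix lies in the compact convex set
$$\mathcal A=\{A:\sigma_0I\preceq A\preceq\sigma_1I\},\qquad\sigma_0=\frac1{2(\lambda+\max_c\|b_c\|)},\qquad\sigma_1=\frac{2n}\lambda.$$
This set does not depend on $p$.

*Step 2: polynomial approximation.* Fix $s,\eta>0$ and put $t(\theta)=\Gamma s(1-\cos\theta)$. Then $|t'(\theta)|=\sqrt{t(2\Gamma s-t)}$. So the even periodic function $\min(t(\theta),\eta)$ has Lipschitz constant at most $\sqrt{2\Gamma s\eta}\le\sqrt\Gamma\,(s+\eta)$.

Jackson's theorem provides an even trigonometric kernel of degree at most $k$ whose convolution with any $1$-Lipschitz $2\pi$-periodic function is uniformly within $O(1/k)$ of that function. An even trigonometric polynomial is a polynomial in $\cos\theta$. Hence, for some $k=O(\sqrt\Gamma/\delta)$, there is a polynomial $\Pi_{s,\eta}$ of degree at most $k$ with
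$$|\Pi_{s,\eta}(t)-\min(t,\eta)|\le\delta(s+\eta)\qquad\text{for }0\le t\le2\Gamma s.\tag{12}$$
Its coefficients depend continuously on $s$.

*Step 3: the predicted moments.* Fix a smooth function $\vartheta:\mathbb R^n\to[0,1]$ that equals $1$ on $\|b\|\le\Gamma$ and $0$ on $\|b\|\ge2\Gamma$. Let the vector $\Psi(A,c)$ consist of $b_c$ and of all monomials of degree at most $k$ in $Ab_c$, each multiplied by $\vartheta(Ab_c)$.

Since $r_w=(A^{-1}a_w)^\top Ab_c$, the quantity $\vartheta(Ab_c)\,\Pi_{s_w,\eta}(r_w)$ is a linear function of $\Psi(A,c)$. Its coefficients are bounded uniformly over $A\in\mathcal A$, $w\in\mathcal W$ and positive $\eta\in\mathcal H$.

Let $A$ be balanced. Wherever $\vartheta(Ab_c)>0$, we have $0\le r_w\le2\Gamma s_w$. Also, $\mathbb E_p[1-\vartheta(Ab_c)]\le\delta$ by (9) and Markov's inequality. For $\eta\ge r_0$, (11) and (12) therefore give
$$\bigl|\mathbb E_p[\vartheta(Ab_c)\Pi_{s_w,\eta}(r_w)]-\mathbb E_p\min(r_w,\eta)\bigr|\le2\delta(s_w+\eta)\le10\delta\,\mathcal J_\eta(w).$$
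For $\eta=0$ the truncated mean is zero, and $\mu_w=a_w^\top\mathbb E_pb_c$ is always known exactly. Substituting into the definition of $\mathcal J$ yields estimates $\widehat{\mathcal J}_\eta(w;A,z)$ that are affine in $z$ and do not depend on $p$. For balanced $A$ and all $(w,\eta)\in\mathcal W\times\mathcal H$, they satisfy
$$\bigl|\widehat{\mathcal J}_\eta(w;A,z)-\mathcal J_\eta(w)\bigr|\le\frac\varepsilon3\,\mathcal J_\eta(w)+C'\,\|z-\mathbb E_p\Psi(A,c)\|.\tag{13}$$
The constant $C'$ depends only on the instance, $\alpha$ and $\varepsilon$.

*Step 4: a single convex loss.* Let $\mathcal Z$ be a closed ball containing all values of $\Psi$ on $\mathcal A\times\mathcal C$. On $\mathcal U=\mathcal A\times\mathcal Z$, define
$$L((A,z),c)=\ell(A,c)+\nu\,\|z-\Psi(A,c)\|^2.$$
In a direction $(\dot A,\dot z)$, the second derivative of $-\log\det A+\nu\|z-\Psi\|^2$ is at least
$$\sigma_1^{-2}\|\dot A\|_F^2-2\nu\,\|z-\Psi\|\,\|\partial_A^2\Psi[\dot A,\dot A]\|.$$
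By compactness, this is nonnegative for small $\nu>0$. The remaining terms of $\ell$ are convex, so $L$ is jointly convex. We also require $\nu\operatorname{diam}(\mathcal Z)^2\le0.05$.

*Step 5: decoding.* We have
$$L_p(A,z)=\mathbb E_p\ell(A,c)+\nu\,\mathbb E_p\|\Psi-\mathbb E_p\Psi\|^2+\nu\,\|z-\mathbb E_p\Psi\|^2.$$
The middle term lies in $[0,0.05]$, and $\mathbb E_p\Psi\in\mathcal Z$. Along any minimizing sequence, $A$ is therefore eventually balanced and the last term tends to zero.

Let $\psi(A,z)$ be the decision in a minimizer of $\widehat{\mathcal J}_\eta(w;A,z)$ over $\mathcal W\times\mathcal H$. By (13), the surrogate has ratio $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. Its dimension is at most $n^2+n+(n+1)^k$, where $k=O(\sqrt d\,(\varepsilon\tau)^{-3/2})$. $\square$

The same predictions serve both tail measures of Mandi et al. (2026).

**Remark 3 (Varying contexts).** Suppose that a measurable predictor $u(\mathbf x)$ minimizes the conditional mean of $L$ at every context $\mathbf x$. Averaging Theorem 2 over $\mathbf x$ shows that $\psi(u(\mathbf x))$ is within a factor $1+\varepsilon$ of the best policy for the per-instance tail.

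For the joint-distribution tail, let $\psi_\eta$ minimize $\widehat{\mathcal J}_\eta$ over $w$ alone. Take any policy $\pi$, and let $\eta\in\mathcal H$ be an $\alpha$-quantile of its regret. By (1) and (13), the joint CVaR of $\psi_\eta(u(\mathbf x))$ is at most
$$\mathbb E_{\mathbf x}\,\mathcal J_\eta\bigl(\psi_\eta(u(\mathbf x))\bigr)\le(1+\varepsilon)\,\mathbb E_{\mathbf x}\,\mathcal J_\eta(\pi(\mathbf x)),$$
where $\mathcal J$ is computed conditionally on $\mathbf x$. The last expectation is the joint CVaR of $\pi$. Only the scalar $\eta$ has to be tuned.

## 4 Conclusion

Expected regret can be minimized from $d$ predicted numbers. For the CVaR of regret at a fixed level, no polynomial number of outputs of a convex surrogate improves the worst-case factor of least squares by a fixed amount, even with unlimited computation at inference time. On finite instances, however, $\exp(O(\sqrt d\log d))$ outputs give any fixed accuracy, far fewer than exact optimality can require. Sampled scenarios avoid the lower bound, which gives a worst-case reason to prefer them to summary statistics.

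**Limitations and future work.** The two bounds in the middle row of Table 1 do not match, and we do not know which is closer to the truth. The constant $\gamma$ is very small. The hard instances have weights with polynomially many bits and strongly dependent item values. Theorem 1 therefore does not conflict with the gains that Mandi et al. (2026) observe on their benchmarks. Theorem 2 concerns the population optimum and provides neither an efficient decoder nor a sample bound. It remains open whether polynomial dimension suffices for problems with compact linear formulations, such as shortest path.
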